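\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{THM}{Theorem}[section]
\newtheorem{LMA}[THM]{Lemma}
\newcommand{\DO}{\mathit{DO}}

\begin{document}

\title{A short proof of the optimal ratio for 2-bounded delay
buffer management with lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bounded delay buffer management, packets with values and deadlines arrive
over time, one packet can be transmitted per time step, and the goal is to
maximize the transmitted value. An instance is 2-bounded if every packet is
available for at most two steps. Kobayashi (2018) proved that, on such
instances, a deterministic algorithm that sees one step ahead can achieve the
competitive ratio $(1+\sqrt{17})/4$, which meets a lower bound of B\"ohm
et~al.\ (ISAAC 2016). His algorithm has sixteen cases.

We give a short, self-contained proof of this upper bound, using a new
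algorithm with three cases. The analysis consists of one exchange argument and
one telescoping sum. The method also gives the ratio
$\bigl(1+\sqrt{1+4(\ell+1)^2}\bigr)/(2(\ell+1))$ on 2-bounded instances when
the algorithm sees $\ell\ge1$ steps ahead.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network switch that supports Quality of Service must decide which packets to
forward before it knows the future traffic. Kesselman et~al.~\cite{KLM04}
modelled this task as the \emph{bounded delay buffer management} problem. Each
packet has a release time, a deadline and a value. The switch forwards at most
one packet per step, and earns the values of those forwarded on time. An online
algorithm is measured by its competitive ratio, the worst-case ratio of the
offline optimum to its own profit. An instance is \emph{$s$-bounded} if no
packet is available for more than $s$ steps. Already for $s=2$, no deterministic
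algorithm beats the golden ratio $\phi=(1+\sqrt5)/2$~\cite{Haj01}. B\"ohm
et~al.~\cite{BCJ16} showed that this barrier falls for $s=2$ if the algorithm has
\emph{lookahead}, that is, if it also sees the packets arriving in the next step.

\medskip\noindent
\textbf{Previous Results and Our Results.}\quad
For deterministic algorithms on 2-bounded instances with one step of lookahead,
B\"ohm et~al.~\cite{BCJ16} proved an upper bound of $(\sqrt{13}-1)/2\approx1.303$
and a lower bound of $(1+\sqrt{17})/4\approx1.281$. Kobayashi~\cite{Kob18} closed
the gap, and we know of no other proof of his upper bound. The algorithm
in~\cite{Kob18} is defined through a family of partial offline optima and has
sixteen terminal cases. Its analysis aligns two different partitions of time,
identifies packets sent by the optimum in certain cases, and then bounds the
ratio case by case.

We prove the same upper bound, in the same model and with no additive constant
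(Theorem~\ref{thm:main}). We do so by replacing Kobayashi's algorithm, not by
reanalysing it. Our algorithm works in rounds, and in each round it transmits all
but one packet of a chain. Two things make the analysis short. First, we compare
a round with the drop in the optimal \emph{remaining} profit, so we never follow
one optimal schedule across rounds. Second, we let a round go on, under the same
rule, until it can be closed safely. Rounds of every length are then covered by
one inequality.

Several ingredients come from earlier work. Splitting the run into intervals and
comparing each with a local optimum is the plan of~\cite{Kob18}. In the first two
steps of a round, the test in our Case~2 corresponds to the ratio tests in
Cases~1.2.3.3 and~2.2.2.2 there. Its first-step form, which compares an urgent
packet with the sum of the next two, already appears in the algorithm
\textsc{CompareWithBias} of~\cite{BCJ16}, whose analysis also uses chains. Our
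exchange argument is in the spirit of the technique of modifying the adversary's
buffer~\cite{LSS05}. No result of these papers is used in our proofs.

Section~\ref{sec:long}, which is not needed for the main theorem, treats
2-bounded instances with $\ell\ge1$ steps of lookahead. The ratio obtained there
equals the deterministic lower bound in the journal version~\cite{BCJ19}
of~\cite{BCJ16}. We are not aware of an earlier matching upper bound for
$\ell\ge2$.

\medskip\noindent
\textbf{Related Results.}\quad
Without lookahead, the ratio $\phi$ was attained for 2-bounded instances
in~\cite{KLM04}, for 3-bounded instances in~\cite{CCF06}, for 4-bounded instances
in~\cite{BCJ16}, and finally for all instances by Vesel\'y et~al.~\cite{VCJS19}.
Randomized algorithms and other variants are surveyed in~\cite{Gol10}.

\section{Model Description}\label{sec:model}

An input $\sigma$ is a finite set of packets. A packet $p$ has a value
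$v(p)\ge0$, an integer release time $r(p)\ge0$ and a deadline
$d(p)\in\{r(p),r(p)+1\}$. Three things happen at each integer time $t$. The
packets released at $t$ enter a buffer of unlimited size. The algorithm, which
also sees the packets released at $t+1$, transmits at most one packet from the
buffer. Then the packets with deadline $t$ are removed.

The \emph{profit} $V_A(\sigma)$ of an algorithm $A$ is the total value that it
transmits, and $OPT$ is an optimal offline algorithm. The competitive ratio of
$A$ is at most $c$ if $V_{OPT}(\sigma)\le c\,V_A(\sigma)$ for every $\sigma$.

For convenience we add, at every time $t$, two dummy packets of value $0$ with
release time $t$ and deadline $t+1$. Transmitting a dummy means staying idle.

\section{Matching Upper Bound}\label{sec:ub}

\subsection{Notation and Definitions for Algorithm}

Let $R=(1+\sqrt{17})/4$ and $\delta=R-1$. Then $R<3/2$, and the equation
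$2R^2-R-2=0$ can be written in the two forms
\begin{equation}\label{eq:const}
  2\delta(R+1)=R, \qquad 1-2\delta^2=3\delta .
\end{equation}
Let $b_t$ be a most valuable packet with release time $t$ and deadline $t+1$. Let
$a_t$ be a most valuable packet among all the other packets released at $t$. Ties
are broken in any fixed way.

Our algorithm \textsc{DropOne} ($\DO$) divides time into consecutive
\emph{rounds}. When discussing one round, we shift time so that it starts at~$0$.
Let $p_0$ be a most valuable packet other than $b_0$ in the buffer after the
arrivals at time $0$, and put
\[
  p_j=b_{j-1}\ \ (j\ge1),\qquad w_j=v(p_j),\qquad S_j=w_0+\dots+w_j .
\]
Thus, for $j\ge1$, the packet $p_j$ can be transmitted at time $j-1$ or $j$.

\subsection{Algorithm}

At time $k\ge0$ of a round, $\DO$ has transmitted $p_0,\dots,p_{k-1}$. Its buffer
contains $p_k$ and $p_{k+1}$, and the lookahead shows $p_{k+2}$ and $a_{k+1}$.

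\medskip
\noindent\rule{\textwidth}{0.5mm}\\
\textsc{DropOne} ($\DO$). At time $k$ of a round, execute the first case that
applies.
\begin{description}
\item[Case 1] ($w_{k+1}<w_k$ or $v(a_{k+1})\ge w_0$):
  Transmit the more valuable of $p_k$ and $p_{k+1}$, choosing $p_{k+1}$ in a
  tie. End the round.
\item[Case 2] ($S_{k+2}\le R\,(S_{k+2}-w_k)$):
  Transmit $p_{k+1}$ now and $p_{k+2}$ at time $k+1$. Then end the round.
\item[Case 3] (otherwise):
  Transmit $p_k$ and continue the round.
\end{description}
\noindent\rule{\textwidth}{0.1mm}
\medskip

In words, Case~2 gives up $p_k$ as soon as the rest of the round pays for it.
Case~1 stops when the values of the chain fall, or when a packet arrives that is
a substitute for $p_0$.

Every round ends, because Case~3 requires $w_{k+1}\ge\dots\ge w_0>0$ and the
input is finite. A round of \emph{length} $n$ occupies the times $0,\dots,n-1$.
It ends by Case~1 with $k=n-1$ or by Case~2 with $k=n-2$, and it transmits all
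but one of $p_0,\dots,p_n$. The condition of Case~1 is false for every
$k\le n-2$, which gives the first of the following properties. The other two are
read off from Case~1.
\begin{description}
\item[(P1)] $w_j\ge w_0>v(a_j)$ for $1\le j<n$.
\item[(P2)] If $n=1$ and $p_0$ is transmitted, then $w_0>w_1$.
\item[(P3)] If the round ends by Case~1 and $p_n$ is transmitted, then
  $v(a_n)\ge w_0$.
\end{description}

\subsection{Overview of the Analysis}\label{sec:overview}

Fix an input $\sigma$. Let $U(t)$ be the largest profit that an offline schedule
can gain at times $t,t+1,\dots$ from the packets that $\DO$ has not transmitted
before $t$. At the start of the input $U$ equals $V_{OPT}(\sigma)$, and
eventually it is $0$.

For a round of length $n$, let $V$ be the profit of $\DO$ in the round, and let
$\Delta=U(0)-U(n)$ in the time of that round. Lemma~\ref{lem:round} below shows
that $\Delta\le RV$. Summed over all rounds, the left sides telescope to
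$V_{OPT}(\sigma)$ and the right sides add up to $R\,V_{\DO}(\sigma)$. This gives
the main theorem.

\begin{THM}\label{thm:main}
On 2-bounded instances with one step of lookahead, the deterministic algorithm
$\DO$ has competitive ratio at most $(1+\sqrt{17})/4$.
\end{THM}

\subsection{Analysis}

Fix a round of length $n$. We first bound $\Delta$.

\begin{LMA}\label{lem:exchange}
We have $\Delta\le S_n$. If the round ends by Case~1, then
$\Delta\le S_n-\min\{w_0,w_n\}$.
\end{LMA}

\begin{proof}
Take a schedule that attains $U(0)$. Split it into a \emph{head}, at times
$0,\dots,n-1$, and a \emph{tail}, at times $n,n+1,\dots$. By (P1) and the choice
of $p_0$, every packet of the head other than $p_1,\dots,p_n$ has value at most
$w_0$, while $w_1,\dots,w_{n-1}\ge w_0$. The head has at most $n$ packets. So it
is worth at most $S_{n-1}$ if it does not contain $p_n$, and in any case at most
\[
  w_1+\dots+w_{n-1}+\max\{w_0,w_n\}=S_n-\min\{w_0,w_n\}.
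\]
If the tail contains no packet that $\DO$ transmits in this round, then it is
worth at most $U(n)$, and both claims follow.

Suppose that it contains such a packet. This packet is not one of
$p_1,\dots,p_{n-1}$, which expire before time $n$. Nor is it $p_0$: that would
need $n=1$ and $d(p_0)=1$, hence $w_0\le v(b_0)=w_1$, contrary to (P2). So it is
$p_n$, and the tail sends it at time $n$. The head is then worth at most
$S_{n-1}$, and the tail without $p_n$ at most $U(n)$. Hence $\Delta\le S_n$.

If moreover the round ends by Case~1, then $v(a_n)\ge w_0$ by (P3). As time $n$
is taken by $p_n$, the tail contains at most one packet released at $n$, and
sends it at $n+1$. If that packet is $a_n$, replace it by $b_n$, which is then at
least as valuable. Now $a_n$ is unused, and we can send it in place of $p_n$. The
new tail is worth at most $U(n)$, so the original one is worth at most
$U(n)+w_n-w_0$. Hence $\Delta\le S_n-w_0$.
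\end{proof}

The next lemma says that a round which could never afford Case~2 has collected
enough to afford Case~1.

\begin{LMA}\label{lem:chain}
Suppose that $n\ge2$ and that the round ends by Case~1. Let
$\mu=\min\{w_{n-1},w_n\}$. Then $R\mu\le w_0+\delta S_n$.
\end{LMA}

\begin{proof}
Case~3 was executed at every time $k\le n-2$, so
\begin{equation}\label{eq:wait}
  w_k\le w_{k+1}\quad\text{and}\quad w_k\ge\delta\,(S_{k+2}-w_k)
  \qquad(0\le k\le n-2).
\end{equation}
For $1\le k\le n-2$ this gives $w_{k-1}\ge\delta(w_k+w_{k+1})\ge2\delta w_k$, and
then
\[
  w_k\ge\delta(w_{k-1}+w_{k+1}+w_{k+2})
     \ge2\delta^2w_k+\delta(w_{k+1}+w_{k+2}).
\]
By \eqref{eq:const}, this means $3w_k\ge w_{k+1}+w_{k+2}$, that is,
\[
  w_k\ge(2w_{k+1}+w_{k+2})-(2w_k+w_{k+1}).
\]
Let $T=w_1+\dots+w_{n-2}$. Summing over $1\le k\le n-2$ gives
$T+2w_1+w_2\ge2w_{n-1}+w_n\ge3\mu$. If $n\ge3$, then $w_1\le w_2$, so
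$2w_1+w_2\le\frac32(w_1+w_2)$ and
\begin{equation}\label{eq:sum}
  w_1+w_2+\tfrac23T\ge2\mu .
\end{equation}
If $n=2$, then \eqref{eq:sum} holds by the definition of $\mu$. Finally, we use
$w_0\ge\delta(w_1+w_2)$ from \eqref{eq:wait} and $R<3/2$, followed by
\eqref{eq:sum} and \eqref{eq:const}:
\begin{align*}
  w_0+\delta S_n
  &\ge Rw_0+\delta T+2\delta\mu\\
  &\ge R\delta\bigl(w_1+w_2+\tfrac23T\bigr)+2\delta\mu
   \ \ge\ 2\delta(R+1)\mu\ =\ R\mu. \qedhere
\end{align*}
\end{proof}

\begin{LMA}\label{lem:round}
$\Delta\le RV$.
\end{LMA}

\begin{proof}
If the round ends by Case~2, then the condition of that case reads $S_n\le RV$,
and $\Delta\le S_n$ by Lemma~\ref{lem:exchange}.

If it ends by Case~1, then $V=S_n-\mu$ with $\mu=\min\{w_{n-1},w_n\}$. When
$\mu\le w_0$, we have $\mu\le\min\{w_0,w_n\}$, and Lemma~\ref{lem:exchange} gives
$\Delta\le V$. When $\mu>w_0$, we have $n\ge2$ and $w_n>w_0$, and
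Lemmas~\ref{lem:exchange} and~\ref{lem:chain} give
\[
  \Delta\le S_n-w_0\le S_n+\delta S_n-R\mu=RV. \qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Extension to Longer Lookahead}\label{sec:long}

Suppose now that at time $t$ the algorithm sees all packets released up to time
$t+\ell$, where $\ell\ge1$ is an integer. In this section we put $L=\ell+1$ and
redefine
\[
  R=\frac{1+\sqrt{1+4L^2}}{2L},\qquad \delta=R-1,
  \qquad\text{so that}\qquad L\delta(R+1)=R .
\]
The other notation is unchanged. In a round, let $e$ be the least $j\ge1$ with
$w_j<w_0$ or $v(a_j)\ge w_0$. It exists because the input is finite. At time $k$
the algorithm knows $w_0,\dots,w_{k+L}$, and it knows $e$ if $e\le k+\ell$. It
executes the first case that applies.
\begin{description}
\item[Case 1] ($e\le k+\ell$):
  Drop the least valuable of $p_k,\dots,p_e$, choosing the first one in a tie.
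  Transmit the others in order at times $k,\dots,e-1$. Then end the round.
\item[Case 2] ($S_{k+L}\le R\,(S_{k+L}-w_k)$):
  Transmit $p_{k+1},\dots,p_{k+L}$ at times $k,\dots,k+\ell$. Then end the round.
\item[Case 3] (otherwise):
  Transmit $p_k$ and continue the round.
\end{description}

\begin{THM}\label{thm:long}
For every integer $\ell\ge1$, on 2-bounded instances with $\ell$ steps of
lookahead, this deterministic algorithm has competitive ratio at most
$\bigl(1+\sqrt{1+4(\ell+1)^2}\bigr)/(2(\ell+1))$.
\end{THM}

\begin{proof}
A round has length $n=e$ in Case~1 and $n=k+L\le e$ in Case~2, and it transmits
all but one of $p_0,\dots,p_n$. Property (P1) follows from $n\le e$, and (P2)
from the rule for ties. For (P3), note that if $n=e$ and $v(a_n)<w_0$, then
$w_n<w_0\le w_j$ for all $j<n$, so $p_n$ is dropped. The proof of
Lemma~\ref{lem:exchange} uses nothing else about the algorithm, so that lemma
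still holds.

As in the proof of Lemma~\ref{lem:round}, only one situation remains: Case~1 is
executed at a time $k$, and the dropped value $\mu=\min\{w_k,\dots,w_n\}$ exceeds
$w_0$. We must show that $R\mu\le w_0+\delta S_n$. Here $k\ge1$. Put $m=k-1$.
Case~3 was executed at times $0,\dots,m$, so $n=m+L$ and
$Rw_j>\delta S_{j+L}$ for $0\le j\le m$.

Scale the values so that $\mu=1$. Let $x_j=\min\{w_j,1\}$ and
$S=x_0+\dots+x_n$, so that $S-L=x_0+\dots+x_m$. It suffices to show that
$w_0+\delta S\ge R$, and we may assume that $\delta S<R$. Since
$S_{n-i}\ge S-i$, we get
\begin{equation}\label{eq:trunc}
  Rx_{m-i}>\delta(S-i)\qquad(0\le i\le m),
\end{equation}
whether $x_{m-i}$ equals $w_{m-i}$ or $1$. Summing over $0\le i<h$ gives
\begin{equation}\label{eq:partial}
  R(S-L)>\delta h\Bigl(S-\frac{h-1}{2}\Bigr)\qquad(1\le h\le m+1).
\end{equation}
The number $R/\delta=2L+R/(R+1)$ lies strictly between $2L$ and $2L+1$. As
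$S\ge L$, inequality \eqref{eq:partial} is false for $h=2L+1$. Hence
$m+1\le2L<R/\delta$, and so $\delta m<1$. This implies
$(m+1)/2\le1+m/(R+1)$, which is equivalent to $\delta m\le R+1$. Now
\eqref{eq:partial} with $h=m+1$ yields
\begin{align*}
  (1-\delta m)S
  &>RL-\delta m\,\frac{m+1}{2}\\
  &\ge RL-\delta m\Bigl(1+\frac{m}{R+1}\Bigr)
   =(1-\delta m)\Bigl(RL+\frac{m}{R+1}\Bigr),
\end{align*}
where the equality uses $\delta L=R/(R+1)$. Therefore
$(R+1)S-m>RL(R+1)=R^2/\delta$. By \eqref{eq:trunc} with $i=m$,
\[
  R(w_0+\delta S)>\delta\bigl((R+1)S-m\bigr)>R^2 .
\]
So $\Delta\le RV$ in every round, and we sum over the rounds as in
Section~\ref{sec:overview}.
\end{proof}

\end{document}
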